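\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\renewcommand{\thetheorem}{\arabic{section}.\arabic{theorem}}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Eset}{\mathbb{E}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Jtild}{\widetilde{J}}
\newcommand{\Ftild}{\widetilde{F}}
\newcommand{\sbar}{\bar{s}}
\newcommand{\smax}{s_{\max}}

\begin{document}

\title{A Telescoping Proof of Convergence for Gradient Play in
Time-Varying Monotone Network Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Al Taha, Rokade and Parise proved that projected gradient play over a
random network with random participation converges almost surely to the
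Nash equilibrium of the expected game, provided that this game is strongly
monotone. We give a shorter proof under the same hypotheses. It uses no
martingale theory, maximal inequality or crossing argument. One telescoping
sum shows that the squared errors, weighted by the step sizes, are summable.
A second one shows that the cube of the error is at most a constant times
the tail of this series. We also recover both of their convergence rates
from a single induction.
\end{abstract}

\section{Introduction}

Agents who learn in a network rarely face the same neighbors twice: links
come and go, and so do the agents themselves. Al Taha, Rokade and Parise
\cite{ARP} model this by drawing the network and the set of active agents
afresh in every round. Their main theorem \cite[Theorem~4.2]{ARP} states
that projected gradient play nevertheless converges almost surely to the
equilibrium of the game with expected costs. Its proof rests on the
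convergence theory of almost supermartingales. The purpose of this paper is
to replace that theory by the inequality
\begin{equation}\label{eq:cube}
  x^3-y^3\le 3x^2(x-y)\qquad (x,y\ge 0),
\end{equation}
whose two sides differ by $(x-y)^2(2x+y)$.

\subsection{Main contributions}

We prove \cite[Theorem~4.2]{ARP} with no additional assumption
(Theorem~\ref{thm:conv}). Let $d_k$ be a suitably weighted distance from the
$k$-th iterate to the equilibrium, and let $\tau_k$ be the step size. The
usual one-step estimate, used only in expectation, gives
$\sum_k\tau_kd_k^2<\infty$ almost surely. Because the gradients are bounded,
$d_k$ can fall by at most $L\tau_k$ in one step, for a constant $L$. Summing
\eqref{eq:cube} then gives
\begin{equation*}
  d_m^3\le 3L\sum_{k\ge m}\tau_kd_k^2 ,
\end{equation*}
and the right-hand side tends to zero. The passage from expectations to
sample paths uses just one fact: a nonnegative random variable with finite
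mean is almost surely finite.

For completeness, we also derive the almost sure and mean-square rates of
\cite[Theorem~4.4]{ARP} without martingale theory
(Theorem~\ref{thm:rates} and Corollary~\ref{cor:poly}). That part adapts a
known method and is not needed for the main theorem.

\subsection{Related works}

The standard route to almost sure convergence goes through
\textit{supermartingales}. Following \cite{JX}, the proof in \cite{ARP}
applies the Robbins--Siegmund theorem \cite{RS} and then rules out a
positive limit by contradiction. That theorem relies in turn on Doob's
convergence theorem (see \cite{Weissmann} for a recent account), and the
almost sure rate in \cite{ARP} requires a further lemma from \cite{LY}.
Neri, Pischke and Powell \cite{NPP} give a lighter general argument, which
constructs a nonnegative supermartingale and applies Ville's maximal
inequality. We keep the weighted norm and the one-step estimate of
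\cite{ARP}, but need none of these tools.

A second route, the closest to ours, combines \textit{summability with slow
variation}. Alber, Iusem and Solodov \cite[Proposition~2]{AIS} showed that a
nonnegative sequence $a_k$ with increments $O(\tau_k)$ tends to zero if
$\sum_k\tau_k=\infty$ and $\sum_k\tau_ka_k<\infty$. Lemmas of this kind are
applied to stochastic algorithms in \cite{Mairal,Orabona,Pischke}, so the
strategy is not ours. They are usually proved by contradiction, by
extracting infinitely many excursions between two levels and estimating the
contribution of each; see \cite{BT}, or \cite[Lemma~A.3]{CCP} for a recent
and more general version. Our simplification of this route is to replace the
lemma and its excursion argument by one telescoping sum.

The idea of taking a cube comes from the literature on \textit{Barb\u{a}lat's
lemma}. Tao \cite{Tao} used it to show that a square-integrable function
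with bounded derivative vanishes at infinity, and Farkas and Wegner
\cite{FW} bound such functions in terms of their tail integrals. Because
\eqref{eq:cube} points in the right direction, the idea carries over to
discrete time with no remainder term.

For the \textit{rates}, we combine the recursion for moment generating
functions of Harvey, Liaw, Plan and Randhawa \cite{HLPR} with the step-size
induction of \cite{ARP}. Related moment bounds for stochastic approximation
appear in \cite{JKNW}. We claim no novelty for this technique.

\subsection{Paper organization}

Sections~\ref{sec:prelim} and~\ref{sec:model} recall the game, the random
network and the dynamics. Section~\ref{sec:conv} proves the convergence
theorem and then the rates. Section~\ref{sec:concl} contains closing
remarks.

\subsection{Notation}

We write $\|\cdot\|_2$ for the Euclidean norm and $\Pi_{\mathcal X}$ for the
Euclidean projection onto a nonempty closed convex set $\mathcal X$. A
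vector $x\in\Rset^{nN}$ consists of blocks $x_1,\dots,x_N\in\Rset^n$. A
point $\sbar\in\Scal$ solves the variational inequality VI$(F,\Scal)$ when
$(s-\sbar)^\top F(\sbar)\ge0$ for every $s\in\Scal$.

\section{Preliminaries}\label{sec:prelim}

We begin with the game played in a single round. Each agent
$i\in\Ncal:=\{1,\dots,N\}$ chooses a strategy $s_i\in\Scal_i\subseteq\Rset^n$,
and $\Scal:=\prod_i\Scal_i$ is the set of profiles. A network is a matrix
$A\in[0,1]^{N\times N}$ with zero diagonal. On this network, agent $i$ pays
$J_i(s_i,z_i(s|A))$, where $J_i:\Rset^n\times\Rset^n\to\Rset$ and
\begin{equation*}
  z_i(s|A):=\frac1N\sum_{j\ne i}A_{ij}s_j
\end{equation*}
is the local aggregate. Our three assumptions are those of \cite{ARP}, with
the same numbering. We omit the bound on $|J_i|$ assumed there, which is not
used.

\begin{assumption}[Costs and strategy sets]\label{a:cost}
There are constants $\smax,\bar J_2>0$ such that, for every $i\in\Ncal$:
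\begin{enumerate}
  \item $J_i$ is continuously differentiable, and convex in its first
  argument;
  \item $\Scal_i$ is nonempty, convex and compact, and $\|s_i\|_2\le\smax$
  on $\Scal_i$;
  \item $\|\nabla_{s_i}J_i(s_i,z_i)\|_2\le\bar J_2$ for all $s_i\in\Scal_i$
  and all aggregates $z_i$ that can arise from profiles in $\Scal$.
\end{enumerate}
\end{assumption}

\section{Time-Varying Network Games}\label{sec:model}

This section describes the repeated game of \cite{ARP} and computes the mean
direction of a learning step.

\subsection{Random network model}

Let $G$ be a random network and let $P$ be a diagonal matrix with
$P_{ii}\sim\mathrm{Ber}(p_i)$, where $p_i>0$. The entries of $G$ and $P$ are
independent. The rounds $k=0,1,2,\dots$ use independent copies $(G^k,P^k)$
of $(G,P)$. Agent $i$ is active in round $k$ if $P^k_{ii}=1$, and the round
is played on the network $G^kP^k$.

The \textit{expected game} has costs $\Jtild_i$ and game Jacobian $\Ftild$
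given by
\begin{equation*}
  \Jtild_i(s):=\Eset\big[J_i(s_i,z_i(s|GP))\big],\qquad
  \Ftild_i(s):=\nabla_{s_i}\Jtild_i(s).
\end{equation*}

\subsection{Learning dynamics}

Fix $s^0\in\Scal$ and deterministic step sizes $\tau_k>0$. Active agents
take a projected gradient step, and the others keep their strategies. Since
$\Pi_{\Scal_i}$ fixes every point of $\Scal_i$, both cases are covered by
\begin{equation}\label{eq:dyn}
\begin{aligned}
  s_i^{k+1}&=\Pi_{\Scal_i}\big[s_i^k-\tau_kg_i^k\big],\\
  g_i^k&:=P_{ii}^k\,\nabla_{s_i}J_i\big(s_i^k,z_i(s^k|G^kP^k)\big).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:mean}
Under Assumption~\ref{a:cost}, $\Ftild$ is well defined and continuous, and
$\Eset[g_i^k\mid s^k]=p_i\Ftild_i(s^k)$ for all $i$ and $k$.
\end{lemma}

\begin{proof}
The aggregate $z_i(s|GP)$ does not involve $s_i$, and it is uniformly
bounded when $s$ ranges over a bounded set. As $J_i$ is continuously
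differentiable, dominated convergence shows that
$\Ftild_i(s)=\Eset[\nabla_{s_i}J_i(s_i,z_i(s|GP))]$ and that this function
is continuous. The formula follows because $(G^k,P^k)$ is independent of
$s^k$, and $P_{ii}^k$ is independent of $(G^k_{ij}P^k_{jj})_{j\ne i}$.
\end{proof}

\section{Convergence Analysis}\label{sec:conv}

We first show that the dynamics \eqref{eq:dyn} converge, and then estimate
their speed.

\subsection{Convergence}

\begin{assumption}[Step size]\label{a:step}
$\sum_k\tau_k=\infty$ and $\sum_k\tau_k^2<\infty$.
\end{assumption}

\begin{assumption}[Strong monotonicity]\label{a:mono}
There is $\mu>0$ such that
$(s-s')^\top(\Ftild(s)-\Ftild(s'))\ge\mu\|s-s'\|_2^2$ for all $s,s'$.
\end{assumption}

As in \cite{ARP}, let $\sbar$ be the unique solution of
VI$(\Ftild,\Scal)$.\footnote{A variational inequality with a continuous
operator on a nonempty compact convex set has a solution
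\cite[Corollary~2.2.5]{FP}. Adding the inequalities for two solutions and
using Assumption~\ref{a:mono} shows that they coincide.}
To cancel the factors $p_i$ in Lemma~\ref{lem:mean}, we use the inner
product
\begin{equation*}
  \langle x,y\rangle:=\frac1N\sum_{i\in\Ncal}\frac{x_i^\top y_i}{p_i}
\end{equation*}
and its norm $\|\cdot\|$. With $p:=\min_ip_i$, we have
\begin{equation}\label{eq:norms}
  p\|x\|^2\le\|x\|_2^2/N\le\|x\|^2 .
\end{equation}
Set $c:=2\mu p$ and $L:=\bar J_2/\sqrt p$, so that $\|g^k\|\le L$, and let
\begin{equation*}
  d_k:=\|s^k-\sbar\|,\qquad \xi_k:=2\langle s^k-\sbar,g^k\rangle .
\end{equation*}
These variables are bounded, since $d_k^2\le4\smax^2/p$ and
$|\xi_k|\le2Ld_k$.

\begin{lemma}\label{lem:step}
Under Assumptions~\ref{a:cost} and~\ref{a:mono}, for every $k\ge0$,
\begin{align}
  d_{k+1}^2&\le d_k^2-\tau_k\xi_k+L^2\tau_k^2,\label{eq:upper}\\
  d_k-d_{k+1}&\le L\tau_k,\label{eq:lower}\\
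  \Eset[\xi_k\mid s^k]&\ge c\,d_k^2.\label{eq:drift}
\end{align}
\end{lemma}

\begin{proof}
Each $\Pi_{\Scal_i}$ is nonexpansive, so, block by block,
\begin{equation*}
  \|s^{k+1}-x\|\le\|s^k-x-\tau_kg^k\|\qquad\text{for all }x\in\Scal .
\end{equation*}
Taking $x=\sbar$ and squaring gives \eqref{eq:upper}. Taking $x=s^k$ gives
\eqref{eq:lower}, by the triangle inequality. Finally,
Lemma~\ref{lem:mean}, the definition of $\sbar$, and
Assumption~\ref{a:mono} with \eqref{eq:norms} give, in this order,
\begin{align*}
  \Eset[\xi_k\mid s^k]&=\tfrac2N(s^k-\sbar)^\top\Ftild(s^k)\\
  &\ge\tfrac2N(s^k-\sbar)^\top\big(\Ftild(s^k)-\Ftild(\sbar)\big)
  \ge c\,d_k^2.\qedhere
\end{align*}
\end{proof}

We can now prove the main theorem of \cite{ARP}.

\begin{theorem}\label{thm:conv}
Under Assumptions~\ref{a:cost}, \ref{a:step} and~\ref{a:mono}, for every
$s^0\in\Scal$, the iterates \eqref{eq:dyn} converge to $\sbar$ almost surely
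and in mean square.
\end{theorem}

\begin{proof}
Taking expectations in \eqref{eq:upper} and using \eqref{eq:drift},
\begin{equation*}
  c\,\tau_k\Eset[d_k^2]\le\Eset[d_k^2]-\Eset[d_{k+1}^2]+L^2\tau_k^2 .
\end{equation*}
Summing over $k$ gives
\begin{equation*}
  c\,\Eset\Big[\sum_{k\ge0}\tau_kd_k^2\Big]
  \le d_0^2+L^2\sum_{k\ge0}\tau_k^2<\infty .
\end{equation*}
Hence $\sum_k\tau_kd_k^2<\infty$ on almost every sample path. Fix such a
path. Since $\sum_k\tau_k=\infty$, we have $\liminf_kd_k=0$. By
\eqref{eq:cube} and \eqref{eq:lower},
\begin{equation*}
  d_k^3-d_{k+1}^3\le3d_k^2(d_k-d_{k+1})\le3L\tau_kd_k^2 .
\end{equation*}
Sum over $m\le k<\ell$, and let $\ell\to\infty$ along a subsequence on which
$d_\ell\to0$. This yields
\begin{equation}\label{eq:tail}
  d_m^3\le3L\sum_{k\ge m}\tau_kd_k^2 .
\end{equation}
The right-hand side is the tail of a convergent series, so $d_m\to0$.
Bounded convergence then gives $\Eset[d_m^2]\to0$.
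\end{proof}

The limit has the following interpretation, as noted in
\cite[Corollary~4.3]{ARP}.

\begin{corollary}
Under the same assumptions, $s^k$ converges almost surely to the unique Nash
equilibrium of the expected game.
\end{corollary}

\begin{proof}
Each $\Jtild_i$ is convex and differentiable in $s_i$. Thus $s\in\Scal$ is a
Nash equilibrium exactly when $(x_i-s_i)^\top\Ftild_i(s)\ge0$ for all $i$
and all $x_i\in\Scal_i$. Since $\Scal$ is a product, this is
VI$(\Ftild,\Scal)$.
\end{proof}

\subsection{Convergence rates}

Both rates in \cite[Theorem~4.4]{ARP} follow from a bound on one exponential
moment, which we obtain by the method of \cite{HLPR}. We use Hoeffding's
lemma \cite{Hoeffding}: if $|X|\le r$ and $t\in\Rset$, then
\begin{equation}\label{eq:hoeff}
  \Eset[e^{tX}]\le\exp\big(t\,\Eset[X]+t^2r^2/2\big).
\end{equation}
This is Taylor's formula for $t\mapsto\log\Eset[e^{tX}]$, whose second
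derivative is the variance of a distribution on $[-r,r]$ and so is at most
$r^2$.

\begin{theorem}\label{thm:rates}
Let Assumptions~\ref{a:cost} and~\ref{a:mono} hold. Let $\tau_k=B\delta_k$,
where $B>1/c$, $\delta_k\to0$, and $\delta_{k+1}\ge\delta_k(1-\delta_k)$ for
all large $k$. Then there are $K\ge1$ and $D>0$ such that:
\begin{enumerate}
  \item $\Eset[\|s^k-\sbar\|_2^2]\le ND\delta_k$, and hence
  $\Eset[\|s^k-\sbar\|_2]\le\sqrt{ND\delta_k}$, for all $k\ge K$;
  \item almost surely, $\|s^k-\sbar\|_2^2\le2ND\delta_k\log k$ for all large
  $k$.
\end{enumerate}
The constants depend only on $\mu$, $p$, $\smax$, $\bar J_2$, $B$ and
$\{\delta_k\}$.
\end{theorem}

\begin{proof}
Let $b:=Bc>1$. Choose $K\ge1$ such that $\delta_k\le1/(2b)$ and
$\delta_{k+1}\ge\delta_k(1-\delta_k)$ for all $k\ge K$, and set
\begin{equation*}
  D:=\max\Big\{\frac{4\smax^2}{p\,\delta_K},\frac{6B^2L^2}{b-1}\Big\},
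  \qquad Y_k:=\exp\Big(\frac{d_k^2}{D\delta_k}\Big).
\end{equation*}
We show by induction that $\Eset[Y_k]\le e$ for all $k\ge K$. The choice of
$D$ gives $Y_K\le e$. Assume the bound for some $k\ge K$, and let
\begin{equation*}
  \lambda:=\frac1{D\delta_k(1-\delta_k)},\qquad \eta:=\lambda L^2\tau_k^2 .
\end{equation*}
Then $Y_{k+1}\le\exp(\lambda d_{k+1}^2)$. Since $\delta_k\le1/2$, the choice
of $D$ also gives $0<\eta\le(b-1)\delta_k/3<1$, and therefore
\begin{equation}\label{eq:eta}
  1-b\delta_k+2\eta\le1-\delta_k-\eta\le(1-\delta_k)(1-\eta).
\end{equation}
Apply \eqref{eq:hoeff}, conditionally on $s^k$, with $X=\xi_k$, $r=2Ld_k$
and $t=-\lambda\tau_k$. Together with \eqref{eq:upper}, \eqref{eq:drift} and
\eqref{eq:eta}, this gives
\begin{align*}
  \Eset[Y_{k+1}\mid s^k]
  &\le\exp\big(\eta+\lambda(1-b\delta_k+2\eta)\,d_k^2\big)\\
  &\le e^\eta\,Y_k^{1-\eta}.
\end{align*}
By Jensen's inequality,
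$\Eset[Y_{k+1}]\le e^\eta(\Eset[Y_k])^{1-\eta}\le e$, which completes the
induction.

Jensen's inequality also gives
$\Eset[d_k^2]\le D\delta_k\log\Eset[Y_k]\le D\delta_k$. Moreover,
$\sum_{k\ge K}Y_k/k^2$ has finite mean, so almost surely $Y_k\le k^2$ for
all large $k$. In view of \eqref{eq:norms}, these two facts prove 1) and 2).
\end{proof}

Part 1) contains \cite[Theorem~4.4, part~2]{ARP}, where our constant $c$ is
called $C_2$. The next corollary contains \cite[Theorem~4.4, part~1]{ARP},
which is stated for $\theta<1/2$ and $2\theta<\beta<1$.

\begin{corollary}\label{cor:poly}
Let Assumptions~\ref{a:cost} and~\ref{a:mono} hold, and let
$\tau_k=k^{-(1-\theta)}$ for $k\ge1$, where $0<\theta<1$. Then, almost
surely,
\begin{equation*}
  \|s^k-\sbar\|_2=O\Big(\sqrt{k^{-(1-\theta)}\log k}\Big).
\end{equation*}
In particular, $\|s^k-\sbar\|_2=o(k^{-(1-\beta)/2})$ for every
$\beta>\theta$.
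\end{corollary}

\begin{proof}
Take $B=2/c$ and $\delta_k=\tau_k/B$. Once $k^\theta\ge B$, we have
$\delta_{k+1}/\delta_k\ge k/(k+1)\ge1-1/k\ge1-\delta_k$. Now apply part 2)
of Theorem~\ref{thm:rates}.
\end{proof}

\section{Conclusion}\label{sec:concl}

Almost sure convergence of gradient play in the model of \cite{ARP} follows
from two telescoping sums. The saving comes from using the assumed gradient
bound along each sample path, through \eqref{eq:lower}. The supermartingale
proofs use that bound only to control second moments; this lets them handle
unbounded noise, but such generality is not needed in this model. The regret
guarantees of \cite{ARP}, which we have not reproved, involve the dynamics
only through bounds on $\|s^k-\sbar\|_2$ of the kind obtained above.

\end{document}
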